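# Reverse Logistic Regression with Unbalanced Markov Chain Samples: Convergence and Sharp Thresholds for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse logistic regression estimates ratios of normalizing constants from Markov chain samples of a fixed, finite set of overlapping distributions. Geyer (1994) proved convergence and asymptotic normality assuming that every run makes up a positive fraction of the total sample size $|n|$. We show that convergence does not need this assumption. If the samplers are ergodic, an estimated ratio converges almost surely whenever its two distributions are linked by a path of overlapping distributions whose run lengths tend to infinity. The rates of growth and the lengths of the other runs are unrestricted.

Asymptotic normality does need some balance, and we determine how much. For independent Harris ergodic samplers with nonrandom run lengths, the threshold for the shortest run on the path has order $\sqrt{|n|}$ under a spectral gap, $\sqrt{|n|}\log|n|$ under geometric ergodicity, and $|n|^{1/2+1/q}$ when regeneration times have $q\ge2$ moments. No moments of density ratios are assumed. Each order is sharp in the worst case: for any diverging run lengths whose minimum has smaller order, there is a fixed problem in which normality fails. We also prove convergence of mixture reweighting without balance, and its asymptotic normality under the same thresholds and a domination condition.

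## 1 INTRODUCTION

Markov chain Monte Carlo samples from a density without using its normalizing constant, yet Bayes factors, likelihood ratios and free energy differences depend on ratios of such constants. Let $h_1,\dots,h_m$ be nonnegative functions with unknown integrals $c_j\in(0,\infty)$ with respect to a measure $\mu$. Write $f_j=h_j/c_j$, and let $P_j$ and $E_j$ be the corresponding distribution and expectation. A sampler for $P_j$ produces $X_{1j},X_{2j},\dots$, of which the first $n_j\ge1$ are used. Put $|n|=\sum_jn_j$ and $n_{\min}=\min_jn_j$.

Reverse logistic regression (Geyer 1994) estimates the $c_j$ up to a common factor. The same estimator arises in biased sampling (Vardi 1985; Gill, Vardi and Wellner 1988), in bridge sampling (Bennett 1976; Meng and Wong 1996), and in chemistry, where it is called MBAR (Shirts and Chodera 2008). Geyer's Theorem 1 gives almost sure convergence for ergodic samplers. His Theorem 2 gives asymptotic normality when the score obeys a central limit theorem. Both require

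$$\liminf n_{\min}/|n|>0. \tag{1}$$

This excludes natural designs, such as combining a very long run from a cheap reference distribution with shorter runs from expensive posteriors. The difficulty in removing (1) is that the limit of the normalized log likelihood loses all information about runs with vanishing sampling fractions.

Doss and Tan (2014) obtained standard errors under geometric ergodicity, and Roy, Tan and Flegal (2018) weakened this to polynomial ergodicity. They allow the runs to be given fixed weights, and they keep positive limiting fractions. The main theorem of Li et al. (2023) also has positive fractions. Extreme imbalance has been studied for independent data in parametric logistic and density ratio models (Owen 2007; Zhang and Chen 2023).

The closest work is Micaletto (2026), who proves explicit finite-sample bounds for independent draws. These imply consistency as $n_{\min}\to\infty$, and his Theorem 13(b) implies normality of log ratios when $n_{\min}/\sqrt{|n|}\to\infty$. For two distributions he also treats a reversible chain, using its spectral gap. We do not claim those cases as new.

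Theorem 1 below removes (1) for any $m$ under ergodicity alone. Theorem 2 gives normality for three classes of Markov chains, two of which include chains with no spectral gap. Its conditions on the run lengths involve only the total and the best path between the distributions being compared, whereas Micaletto's condition and remainder involve the worst connected pair in the whole problem. Theorem 3 shows that none of the three thresholds can be lowered in order. In particular, (1) is necessary for normality over the class of chains whose regeneration times have two moments, and any higher moment allows it to be relaxed.

## 2 REVERSE LOGISTIC REGRESSION

The estimator maximizes the concave function

$$l_n(\eta)=\sum_{j=1}^m\sum_{i=1}^{n_j}\log\frac{h_j(X_{ij})e^{\eta_j}}{\sum_kh_k(X_{ij})e^{\eta_k}}$$

and sets $\hat c_j=n_je^{-\hat\eta_j}$. We use the error $\delta_j=\log(c_j/\hat c_j)$ as the parameter. Define

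$$N(x)=\sum_kn_kf_k(x),\qquad p_j(x,\delta)=\frac{n_jf_j(x)e^{\delta_j}}{\sum_kn_kf_k(x)e^{\delta_k}},\qquad p_j(x)=p_j(x,0).$$

Let $\sum_x$ denote summation over the pooled sample. The gradient of $l_n$ has components

$$S_j(\delta)=n_j-\sum_xp_j(x,\delta).$$

### 2.1 Identifiability

Distinct indices $j$ and $k$ *overlap*, written $j\sim k$, if $\int\min(f_j,f_k)\,d\mu>0$. We assume throughout that the resulting graph is connected, which is Geyer's inseparability. After deleting a null set from the state space, we take $h_jh_k\equiv0$ when $j$ and $k$ do not overlap. As usual, we assume $h_j(X_{ij})>0$.

Only contrasts $v'\delta$, with $v\ne0$ and $\sum_jv_j=0$, are identified. For $a\ne b$, define the *bottleneck*

$$n_{ab}=\max_{a=j_0\sim j_1\sim\cdots\sim j_s=b}\ \min_{0\le i\le s}n_{j_i}.$$

Let $n_v$ be the smallest $n_{ab}$ over pairs in the support of $v$. Then $n_v\ge n_{\min}$.

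A maximizer need not exist in a finite sample (Vardi 1985). We therefore call $\delta$ a *solution* if

$$\|S(\delta)\|_1\le1. \tag{2}$$

Every maximizer is a solution. Solutions with arbitrarily small gradient always exist: since $l_n\le0$, the function $l_n(\eta)-\epsilon(1+\|\eta\|^2)^{1/2}$ attains its maximum, and there $\|\nabla l_n\|\le\epsilon$.

### 2.2 Convergence

A sampler is *ergodic* if $r^{-1}\sum_{i\le r}g(X_{ij})\to E_jg$ almost surely for every $P_j$-integrable $g$. All proofs are in the Appendix.

**Theorem 1.** *Suppose the samplers are ergodic, with arbitrary dependence among them. For almost every sample path and every $\epsilon>0$, there is a $K$ such that*

$$n_{ab}\ge K\quad\text{implies}\quad|\delta_a-\delta_b|\le\epsilon,$$

*simultaneously for all $n$, all solutions and all pairs $a,b$. In particular, once $n_{\min}$ is large, $l_n$ has a maximizer that is unique up to an additive constant, and every $\hat c_a/\hat c_b$ converges to $c_a/c_b$ as $n_{\min}\to\infty$.*

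*Conversely, suppose all draws are independent, the run lengths are nonrandom, $n_a,n_b\to\infty$, and $n_{ab}$ stays bounded. Then, with probability bounded away from zero, either $l_n$ has no maximizer or $\delta_a-\delta_b$ is unbounded over its maximizers.*

The first part holds for all $n$ at once, so it covers run lengths chosen from the output by any rule.

### 2.3 Asymptotic Normality

Now let the run lengths be nonrandom, with $|n|\to\infty$. Let the samplers be mutually independent Harris ergodic chains (aperiodic and positive Harris recurrent) on a countably generated state space, with arbitrary initial distributions. This corresponds to Geyer's Case II. In his Case I all run lengths are equal.

A sampler has a *spectral gap* if its transition operator has norm at most some $\rho<1$ on the mean zero functions in $L^2(P_j)$. This covers independent draws and reversible geometrically ergodic chains (Roberts and Rosenthal 1997).

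For other chains we use the splitting construction (Nummelin 1978; Meyn and Tweedie 1993, Section 17.3; Bednorz, Łatuszyński and Latała 2008). Every Harris ergodic chain admits finite random times $\tau_0<\tau_1<\cdots$ such that the *tours* $\xi_k=(X_{ij}:\tau_k\le i\le\tau_{k+1})$ form a stationary one-dependent sequence. This sequence is Markov, because each tour includes the first state of the next. The lengths $T_k=\tau_{k+1}-\tau_k$ have the law of a variable $T$ with finite mean $\bar T$, and for integrable $g$,

$$E\sum_{\tau_k\le i<\tau_{k+1}}g(X_{ij})=\bar T\,E_jg. \tag{3}$$

The chain has *degree* $q$ if the construction can be made with $ET^q<\infty$. Geometric ergodicity corresponds to $Ee^{cT}<\infty$ for some $c>0$ (Nummelin and Tuominen 1982).

Call a sequence $\ell=\ell_n\ge1$ a *memory scale* if every sampler without a spectral gap satisfies

$$|n|\,E[T;\,T>\ell]=o(\ell). \tag{4}$$

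For a sampler with a gap, let $V_j(g)$ be the sum over all integer lags of the stationary autocovariances of $g$. For any other sampler, put

$$Y_k=1\{T_k\le\ell\}\sum_{\tau_k\le i<\tau_{k+1}}\{g(X_{ij})-E_jg\},\qquad V_j(g)=\frac{\operatorname{Var}Y_0+2\operatorname{Cov}(Y_0,Y_1)}{\bar T}.$$

Let $w_{jk}=\int p_jp_kN\,d\mu=n_jE_jp_k$, and define $(Lu)_j=\sum_kw_{jk}(u_j-u_k)$. Given a contrast $v$, solve $Lu=v$ with $\min_ju_j=0$ and set

$$g_n(x)=u'p(x),\qquad\sigma_n^2=|n|\sum_jn_jV_j(g_n). \tag{5}$$

Apart from the truncation of tours, this is Geyer's sandwich variance evaluated at the actual sampling fractions. It may be unbounded. We therefore call $Z_n$ *asymptotically normal with variance* $\sigma_n^2$ if, for every real $t$,

$$E\exp\Big\{\frac{\mathrm itZ_n}{1+\sigma_n}\Big\}-\exp\Big\{-\frac{t^2\sigma_n^2}{2(1+\sigma_n)^2}\Big\}\to0.$$

If $\sigma_n\to\sigma<\infty$, this means $Z_n\Rightarrow N(0,\sigma^2)$. If $\liminf\sigma_n>0$, it means $Z_n/\sigma_n\Rightarrow N(0,1)$.

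**Theorem 2.** *In the setting of this subsection, let $\ell$ be a memory scale and $v$ a contrast with $n_v/\ell\to\infty$. Then any measurable choice of solution satisfies*

$$v'\delta=-\sum_{j=1}^m\sum_{i=1}^{n_j}\{g_n(X_{ij})-E_jg_n\}+O_p(\ell/n_v). \tag{6}$$

*Moreover, $Z_n=\sqrt{|n|}\,v'\delta$ is asymptotically normal with variance (5) if*

$$\frac{(1+\sigma_n)\,n_v}{\ell\sqrt{|n|}}\to\infty. \tag{7}$$

*These conditions hold, for a suitable $\ell$, in each of the following cases.*

*(a) Every sampler has a spectral gap, and $n_v/\sqrt{|n|}\to\infty$.*

*(b) Every sampler is geometrically ergodic, and $n_v/(\sqrt{|n|}\log|n|)\to\infty$.*

*(c) Every sampler has degree $q\ge2$, and $\liminf n_v/|n|^{1/2+1/q}>0$.*

*In case (a), $\sigma_n^2\ge\frac{1-\rho}{1+\rho}\big(\int|\sum_jv_jf_j|\,d\mu\big)^2$.*

Polynomial ergodicity of order $\alpha>1$, the assumption of Roy, Tan and Flegal, implies degree $q$ for every $q<\alpha+1$ (Bolthausen 1982). All of their samplers therefore tolerate vanishing sampling fractions.

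The thresholds have a simple interpretation. A single tour of length $\ell$ can move the estimate by about $\ell/n_v$, and this must be small compared with $|n|^{-1/2}$. The next theorem shows that the obstruction occurs.

**Theorem 3.** *Fix $m\ge2$ and one of the three classes of samplers in Theorem 2. Let $\psi(x)$ be $\sqrt x$, $\sqrt x\log x$ or $x^{1/2+1/q}$, respectively. Take any sequence of run lengths with*

$$n_{\min}\to\infty,\qquad\liminf n_{\min}/\psi(|n|)=0.$$

*Then there are fixed, strictly positive densities on a countable space, fixed independent stationary samplers in the class, and a pair $a,b$ for which $\sqrt{|n|}(\delta_a-\delta_b)$, computed at the maximizer, is not asymptotically normal with any sequence of variances.*

*In class (a) with $m\ge3$, normality fails for some problem and contrast whenever $n_{\min}\to\infty$ and $\liminf n_{\min}/\sqrt{|n|}<\infty$.*

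Thus, among diverging run lengths, condition (c) with $n_{\min}$ in place of $n_v$ is necessary and sufficient for normality of all contrasts in all problems of its class. The same is true of condition (a) when $m\ge3$.

### 2.4 Computation

An iterative maximization may be stopped as soon as (2) holds. Confidence intervals can then be obtained by batching, without identifying tours or choosing $\ell$.

**Corollary.** *Assume the conditions of Theorem 2, including (7), and $\liminf\sigma_n>0$. Fix an integer $B\ge2$ dividing every $n_j$, and split each run into $B$ consecutive batches of equal length. For each $i\le B$, estimate $v'\log c$ from the $i$th batches of all runs. If $s^2$ is the sample variance of these $B$ estimates, then*

$$\sqrt B\,(v'\log\hat c-v'\log c)/s\Rightarrow t_{B-1}.$$

## 3 REWEIGHTING MIXTURES

Let $h_\theta$ be another unnormalized density, with normalized version $f_\theta$, and put $h_{\rm mix}=\sum_jn_jh_j/\hat c_j$. Geyer's mixture estimate of $E_\theta g$ is

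$$E_{n,\theta}g=\frac{\sum_xg(x)h_\theta(x)/h_{\rm mix}(x)}{\sum_xh_\theta(x)/h_{\rm mix}(x)}.$$

**Theorem 4.** *(i) Suppose the samplers are ergodic. Let $J$ be a connected set of indices with $\min_{j\in J}n_j\to\infty$, and suppose $h_\theta$ vanishes wherever all $h_j$, $j\in J$, vanish. Then $E_{n,\theta}g\to E_\theta g$ almost surely for each $g$ with $E_\theta|g|<\infty$.*

*(ii) In the setting of Theorem 2, suppose (a), (b) or (c) holds with $n_{\min}$ in place of $n_v$, and $(1+|g|)h_\theta\le C\sum_jh_j$. Put $\varphi=(g-E_\theta g)f_\theta$ and solve $Lu=\int\varphi p\,d\mu$. Then $\sqrt{|n|}(E_{n,\theta}g-E_\theta g)$ is asymptotically normal with variance*

$$|n|\sum_jn_jV_j(\varphi/N+u'p).$$

The term $u'p$ accounts for estimating the constants. It is missing from Geyer's Theorem 4, an error corrected for balanced runs by Li et al. (2023).

## 4 EXAMPLE

A threshold already appears with independent exponential draws. Let $h_1(x)=e^{-\beta x}$ and $h_2(x)=e^{-x}$ on $(0,\infty)$, where $0<\beta<1/2$. Suppose $n_1\to\infty$ and $n_1/n_2\to0$. The functions $n_1f_1$ and $n_2f_2$ cross at a point $x_n\to\infty$, where their common value is

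$$\lambda_n=(\beta n_1/n_2^\beta)^{1/(1-\beta)}.$$

Substituting $y=x-x_n$ gives, for $k\ge2$,

$$\int p_1^kN\,dx=\lambda_n\{I_k+o(1)\},\qquad I_k=\int_{-\infty}^\infty\frac{e^{-\beta y}\,dy}{(1+e^{-(1-\beta)y})^{k-1}}\le I_2<\infty.$$

Also $n_1(E_1p_1)^2=O(\lambda_n^2/n_1)$ and $n_2(E_2p_1)^2\le n_1^2/n_2$, and both are $o(\lambda_n)$. The $k$th cumulant of a $[0,1]$-valued variable differs from its $k$th moment by at most a constant times its squared mean. Hence the centered variable $-S_1(0)$ has $k$th cumulant $\lambda_n\{I_k+o(1)\}$. By Lemma 3 of the Appendix, $n_1(\delta_1-\delta_2)=\{1+o_p(1)\}S_1(0)$.

If $n_1/n_2^\beta\to\infty$, the estimate is therefore asymptotically normal with standard error $\sqrt{I_2\lambda_n}/n_1$. This is $o(n_1^{-1/2})$, so the long run improves the rate. If $n_1/n_2^\beta$ has a finite positive limit, then $n_1(\delta_1-\delta_2)$ converges to a law with nonzero third cumulant. The critical exponent $\beta$ can be arbitrarily close to the universal value $1/2$.

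## 5 DISCUSSION

Balance among the runs plays no part in the convergence of reverse logistic regression. It does affect the validity of normal confidence intervals, to an extent set by the longest tours of the samplers. The logarithm in case (b) is a cost of nonreversibility, since reversible geometrically ergodic chains fall under case (a).

The results concern a fixed problem and supply no finite-sample constants. The thresholds are worst-case, and (7) can hold below them, as it does in Section 4. We have not settled the boundary where $\liminf n_{\min}/\psi(|n|)$ is finite and positive, either in class (b) or in class (a) with $m=2$.

## APPENDIX: PROOFS

A *cut* is a nonempty proper subset $A$ of the indices. Write $S_A=\sum_{j\in A}S_j$ and $p_A=\sum_{j\in A}p_j$. For $j\ne k$, put

$$d_{jk}=\min(n_j,n_k)1\{j\sim k\},\qquad F_{jk}(\delta)=\sum_{i\le n_j}p_k(X_{ij},\delta),\qquad H_{jk}=\sum_xp_j(x)p_k(x).$$

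Both $F_{jk}$ and $H_{jk}$ vanish unless $j\sim k$. Over pairs $j\in A$, $k\notin A$, let $d(A)$ be the maximum of $d_{jk}$, and let $w(A)$ and $H(A)$ be the sums of $w_{jk}$ and $H_{jk}$. Then

$$S_A(\delta)=\sum_{j\in A,\,k\notin A}\{F_{jk}(\delta)-F_{kj}(\delta)\}. \tag{8}$$

If $A$ separates $a$ from $b$, an edge of the best path crosses it, so $d(A)\ge n_{ab}$.

The *gap* of a vector $\delta$ at $A$ is $\min_A\delta-\max_{A^c}\delta$. If $\delta_a>\delta_b$, sorting the coordinates shows that some cut separating $a$ from $b$ has gap at least $(\delta_a-\delta_b)/(m-1)$. Arguments with level sets of the error are familiar from paired comparisons (Simons and Yao 1999; Han, Xu and Chen 2023).

**Lemma 1.** *Let $\kappa=\frac12\min_{j\sim k}\int\min(f_j,f_k)\,d\mu$. Then $w_{jk}\le d_{jk}$ and $w(A)\ge\kappa d(A)$. If a solution has gap at least $\gamma>0$ at $A$, then*

$$-1\le S_A(\gamma1_A)\le S_A(0)-(1-e^{-\gamma})H(A). \tag{9}$$

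*Proof.* The first bound follows from $w_{jk}=n_jE_jp_k$ and symmetry. With $N_A=\sum_{j\in A}n_jf_j$,

$$w(A)=\int\frac{N_AN_{A^c}}{N_A+N_{A^c}}\,d\mu\ge\frac12\int\min(N_A,N_{A^c})\,d\mu\ge\kappa d(A).$$

The odds $p_A/p_{A^c}$ at the solution are at least those at $\gamma1_A$. Hence $S_A(\gamma1_A)\ge S_A(\delta)\ge-1$. Finally, for $z=p_A(x)$,

$$p_A(x,\gamma1_A)-z=\frac{(e^\gamma-1)z(1-z)}{1+(e^\gamma-1)z}\ge(1-e^{-\gamma})z(1-z).$$

Summing over the sample completes the proof. ∎

**Proof of Theorem 1.** Suppose functions $\phi_t(x)$ are continuous in $t$ on a compact metric space and have a $P_j$-integrable envelope. They are then covered by finitely many brackets of any given $L^1(P_j)$ width (van der Vaart 1998, Example 19.8). Applying ergodicity to the endpoints of countably many brackets gives

$$\sup_t\Big|\frac1r\sum_{i\le r}\phi_t(X_{ij})-E_j\phi_t\Big|\to0\quad\text{almost surely}. \tag{10}$$

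For $j\sim k$, apply this on $\{f_j>0\}$ to

$$\phi_t=\frac{f_k}{\sum_lt_lf_l},\qquad t\in[0,\infty]^m,\quad\max(t_j,t_k)=1,$$

with $\infty\cdot0=0$, and with $\phi_t=0$ where $f_k=0$. Elsewhere the denominator is at least $\min(f_j,f_k)>0$. So $\phi_t$ is continuous in $t$ and bounded by the $P_j$-integrable function $1+f_k/f_j$.

Fix a sample path on which (10) holds for all these pairs. Let $e(d)$ be the supremum of its left side over the pairs and over $r\ge d$. Then $e(d)$ is finite and tends to zero, so

$$\omega(D)=\max_{1\le d\le D}d\,e(d)=o(D).$$

Put $\gamma=\epsilon/(m-1)$. For a cut $A$, let $\tilde n_l=n_le^{\gamma1_A(l)}$ and $\tilde N=\sum_l\tilde n_lf_l$. Taking $t=\tilde n/\max(\tilde n_j,\tilde n_k)$ gives

$$\Big|F_{jk}(\gamma1_A)-n_j\tilde n_k\int\frac{f_jf_k}{\tilde N}\,d\mu\Big|\le\frac{n_j\tilde n_k\,e(n_j)}{\max(\tilde n_j,\tilde n_k)}\le e^\gamma d_{jk}\,e(d_{jk}).$$

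Insert this in (8) and use $\tilde N\le e^\gamma N$ and Lemma 1. The result is

$$S_A(\gamma1_A)\le-(1-e^{-\gamma})\kappa\,d(A)+m^2e^\gamma\omega(d(A)).$$

There is a $K$, independent of $n$ and $A$, such that the right side is below $-1$ when $d(A)\ge K$. By (9), no solution has gap at least $\gamma$ at such a cut. This proves the first assertion.

When $n_{\min}\ge K$, the solutions are thus bounded modulo constants. A limit point of solutions with gradient tending to zero is a maximizer. If two maximizers differed by a nonconstant vector, the concave analytic function $l_n$ would be constant on the line through them, contradicting boundedness.

For the converse, suppose $n_{ab}\le K<\min(n_a,n_b)$. Let $J$ contain the indices joined to $a$ by a path on which all run lengths exceed $K$. Let $A$ consist of $J$ and its neighbors. Then $b\notin A$, and each run in $A\setminus J$ has length at most $K$.

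With probability at least $\kappa^{mK}$, all points of those runs lie in $\bigcup_{j\in J}\{h_j>0\}$. On this event, every $h_k$ with $k\notin A$ vanishes at every point of every run in $A$. Consequently $l_n(\eta-t1_A)$ is nondecreasing in $t$ for every $\eta$, which proves the claim. ∎

The next lemma uses the martingale approximation of Gordin and Lifšic (1978) and, for tours, one like that of Janson (2021). Constants $C$ do not depend on $n$.

**Lemma 2.** *Let $\ell$ be a memory scale, let $g$ depend on $n$ with $|g|\le1$, and put $W_n(t)=\sum_{i\le tn_j}\{g(X_{ij})-E_jg\}$ for $0\le t\le1$.*

*(i) For each $t$, $W_n(t)=O_p\big(\sqrt{\ell n_jE_j|g|}+\ell\big)$.*

*(ii) If $b_n/\ell\to\infty$ and $n_jV_j(g)/b_n^2\to s^2<\infty$, the finite-dimensional distributions of $W_n/b_n$ converge to those of $s$ times Brownian motion.*

*Proof.* We construct stationary martingale differences $D_k$ satisfying

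$$ED_1^2=\bar TV_j(g)\le C\ell E_j|g|,\qquad ED_1^4\le C\ell^2ED_1^2,\qquad\operatorname{Var}\sum_{k\le K}D_k^2\le CK\,ED_1^4, \tag{11}$$

$$W_n(t)=\sum_{k\le M(tn_j)}D_k+O_p(\ell). \tag{12}$$

Here $M(r)\le r$ does not depend on $n$, and $M(r)/r\to1/\bar T$ almost surely. Write $\bar g=g-E_jg$.

*With a spectral gap.* Take $\bar T=1$ and $M(r)=\lfloor r\rfloor$. We may assume stationarity, because discarding a fixed number of terms changes $W_n$ by $O(1)$ and brings the law of the chain arbitrarily close to stationarity in total variation.

Let $P$ be the transition operator and $G=\sum_{k\ge0}P^k\bar g$. The operator $P^k-E_j$ has norm at most $\rho^k$ on $L^2$ and at most $2$ on $L^\infty$. By interpolation its norm on $L^4$ is at most $(2\rho^k)^{1/2}$. Thus $\|G\|_r\le C\|\bar g\|_r$ for $r=2,4$.

The differences $D_k=G(X_{k+1,j})-PG(X_{kj})$ give (12) by telescoping, and $ED_1^2\le C\|\bar g\|_2^2\le CE_j|g|$. Since $\bar g=G-PG$,

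$$V_j(g)=ED_1^2=\|G\|_2^2-\|PG\|_2^2\ge\frac{1-\rho}{1+\rho}\|\bar g\|_2^2. \tag{13}$$

Hence $ED_1^4\le C\|\bar g\|_4^4\le4C\|\bar g\|_2^2\le C'ED_1^2$. The absolute correlation of $D_1^2$ and $D_{1+k}^2$ is at most $\rho^{k-1}$. This proves (11).

*With tours.* We have $|Y_k|\le2\ell$. By (3) and (4),

$$EY_k^2\le4\ell\bar TE_j|g|,\qquad|EY_k|\le2E[T;T>\ell]=o(\ell/|n|).$$

For $k\ge1$ put

$$Y_k'=Y_k-EY_k,\qquad U_{k-1}=E(Y_k'\mid\xi_{k-1}),\qquad D_k=Y_k'+U_k-U_{k-1}.$$

The Markov property and one-dependence of the tours make the $D_k$ two-dependent martingale differences. They satisfy $|D_k|\le12\ell$ and $ED_k^2\le9EY_k^2$. The partial sums of $D_k$ and $Y_k'$ differ by at most $8\ell$, so comparing their variances gives $ED_1^2=\bar TV_j(g)$. This proves (11).

Let $M(r)$ count the $k\ge1$ with $\tau_{k+1}\le r$. By (4), all of $T_1,\dots,T_{|n|+1}$ are at most $\ell$ with probability tending to one. On that event truncation changes nothing, and the last incomplete tour contributes $O(\ell)$. The segment before $\tau_1$ contributes $O_p(1)$, centering contributes $o(\ell)$, and telescoping contributes $O(\ell)$. This proves (12).

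*Conclusion.* Doob's inequality gives (i). For (ii), pass to a subsequence on which $n_j$ is bounded or diverges. In the bounded case $W_n/b_n\to0$ and $s=0$.

In the divergent case, apply Doob's inequality to windows of length $\epsilon n_j$ and let $\epsilon\downarrow0$. This replaces $M(tn_j)$ in (12) by $tn_j/\bar T$ with error $o_p(b_n)$. By (11), $n_jED_1^4/b_n^4=O(\ell^2/b_n^2)\to0$. Therefore

$$E\max_{k\le n_j}D_k^2/b_n^2\to0,\qquad\sum_{k\le tn_j/\bar T}D_k^2/b_n^2\to ts^2\quad\text{in probability}.$$

These conditions imply the martingale central limit theorem (Hall and Heyde 1980, Theorem 3.2 and the following remarks). Applying it to linear combinations of increments gives (ii). ∎

**Proof of Theorem 2.** Since $\sum_ln_lE_l(p_jp_k)=w_{jk}\le d_{jk}$, Lemma 2(i) gives

$$|F_{jk}(0)-w_{jk}|+|H_{jk}-w_{jk}|=O_p\big(\sqrt{\ell d_{jk}}+\ell\big). \tag{14}$$

It suffices to prove (6) along a further subsequence of any subsequence. So assume $n_j/\ell\to\infty$ for $j$ in a set $J$, and $n_j=O(\ell)$ on its complement $I$.

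*Step 1: overlapping long runs.* Let $j\sim k$ belong to $J$. Every cut separating them has $d(A)\ge d_{jk}$, and $d_{jk}/\ell\to\infty$. By (8), (14) and Lemma 1,

$$S_A(0)=O_p\big(\sqrt{\ell d(A)}\big),\qquad H(A)\ge\{\kappa-o_p(1)\}d(A).$$

Inequality (9) bounds any positive gap at such a cut by $O_p(\sqrt{\ell/d(A)})$. There are finitely many cuts, so

$$\delta_j-\delta_k=O_p\big(\sqrt{\ell/d_{jk}}\big). \tag{15}$$

*Step 2: short runs.* On each connected component of $J$, subtract from $\delta$ its value at one index. On $I$, replace $\delta$ by zero. Call the result $\tilde\delta$. Since $n_v/\ell\to\infty$, the support of $v$ lies in one component of $J$. Together with (15), this gives

$$v'\tilde\delta=v'\delta,\qquad\tilde\delta=o_p(1),\qquad d_{jk}(\tilde\delta_j-\tilde\delta_k)^2=O_p(\ell)\quad\text{for all }j\ne k. \tag{16}$$

Let $S^J$ be the score computed using only the runs and densities in $J$, extended by zero on $I$. Conditioning the probability vector $p$ on $J$ changes it by $2p_I$ in the norm $\|\cdot\|_1$. So, for every $z$,

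$$\|S(z)-S^J(z)\|_1\le2\sum_{l\in I}n_l+2\sum_xp_I(x,z). \tag{17}$$

At $z=\delta$, the last sum is at most $\sum_In_l+1$ by (2). At $z=\tilde\delta$, it is at most $e^{2\|\tilde\delta\|_\infty}\{\sum_In_l-S_I(0)\}$, which is $O_p(\ell)$ by (8) and (14). Thus (17) is $O_p(\ell)$ at both points.

Different components of $J$ have disjoint supports, so $S^J(\tilde\delta)=S^J(\delta)$. It follows that $\|S(\tilde\delta)\|_1=O_p(\ell)$.

*Step 3: expansion.* Let $\bar z_t$ and $Q_t$ be the mean and variance of the coordinates of $z$ under $p(x,tz)$. Then

$$\frac{d^2}{dt^2}p_k(x,tz)=p_k(x,tz)\{(z_k-\bar z_t)^2-Q_t\}.$$

For $0\le t\le1$, these derivatives have absolute sum at most $2Q_t\le2e^{2\|z\|_\infty}Q_0$, where $Q_0=\sum_{j<k}p_j(x)p_k(x)(z_j-z_k)^2$. Define $H$ from the $H_{jk}$ as $L$ was defined from the $w_{jk}$. Taylor's theorem, (14) and (16) give

$$\|S(\tilde\delta)-S(0)+H\tilde\delta\|_1\le e^{2\|\tilde\delta\|_\infty}\sum_{j<k}H_{jk}(\tilde\delta_j-\tilde\delta_k)^2=O_p(\ell),$$

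$$\|(H-L)\tilde\delta\|_1\le2\sum_{j<k}|H_{jk}-w_{jk}|\,|\tilde\delta_j-\tilde\delta_k|=O_p(\ell).$$

Hence

$$\|S(0)-L\tilde\delta\|_1=O_p(\ell). \tag{18}$$

Suppose $u$ has gap $\gamma>0$ at $A$. Summing $Lu=v$ over $A$ gives $0<\gamma w(A)\le\sum_Av_j$. So $A$ splits the support of $v$, and $w(A)\ge\kappa n_v$. Adding the gaps yields

$$0\le u_j\le\frac{(m-1)\|v\|_1}{\kappa n_v}=:\frac{C_v}{n_v}. \tag{19}$$

Therefore $v'\delta=u'L\tilde\delta=u'S(0)+O_p(\ell/n_v)$. This is (6), because $\sum_jn_jE_jp_k=n_k$.

*Step 4: normality.* Apply Lemma 2(ii) to $n_vg_n/C_v$, with

$$b_n=\frac{n_v(1+\sigma_n)}{C_v\sqrt{|n|}}.$$

Condition (7) says that $b_n/\ell\to\infty$, and it also makes the remainder in (6) negligible. The $m$ scaled variances sum to $\sigma_n^2/(1+\sigma_n)^2\le1$. Every subsequence has a further subsequence along which each of them converges. There, independence of the samplers gives the asserted normal limit.

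*Step 5: the three cases.* In (a) take $\ell=1$. In (b) take $\ell=C\log|n|$ with $C$ large. In (c), for $\ell=\epsilon|n|^{1/q}$,

$$|n|E[T;T>\ell]/\ell\le\epsilon^{-q}E[T^q;\,T>\epsilon|n|^{1/q}].$$

This tends to zero for each fixed $\epsilon$, and hence for some sequence $\epsilon_n\to0$ with $\ell\ge1$. In all three cases $n_v/(\ell\sqrt{|n|})\to\infty$.

Finally, $Ng_n=\sum_jn_ju_jf_j$ and $n_jE_jg_n=n_ju_j-v_j$. Thus

$$\sum_jn_jf_j(g_n-E_jg_n)=\sum_jv_jf_j.$$

The Cauchy–Schwarz inequality gives $(\int|\sum_jv_jf_j|\,d\mu)^2\le|n|\sum_jn_j\operatorname{Var}_jg_n$. Now use (13). ∎

**Proof of the Corollary.** The only probabilistic input to (6) was (14), which holds for each batch by Lemma 2(i). Replacing $n$ by $n/B$ leaves $p$ unchanged and multiplies $u$ by $B$. By Lemma 2(ii), the batch errors multiplied by $\sqrt{|n|}/\sigma_n$ converge jointly to independent $N(0,B)$ variables. By (6), the full-sample error on this scale is their average plus $o_p(1)$. The continuous mapping theorem gives the result. ∎

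**Lemma 3.** *Suppose $h_1>0$, $h_2=\cdots=h_m>0$, and the samplers are stationary and ergodic. If $n_{\min}\to\infty$ and $n_1/|n|\to0$, the maximizer satisfies $n_1(\delta_1-\delta_2)=\{1+o_p(1)\}S_1(0)$.*

*Proof.* The score equations give $\delta_2=\cdots=\delta_m$, and $\Delta=\delta_1-\delta_2\to0$ by Theorem 1. The logarithmic derivative of $p_1(1-p_1)$ with respect to $\Delta$ lies in $[-1,1]$. Since $\sum_xp_1(x,\delta)=n_1$, integration gives

$$S_1(0)=\{1+o_p(1)\}\,\Delta\Big\{n_1-\sum_xp_1(x,\delta)^2\Big\}.$$

The last sum is at most $e^{2|\Delta|}\sum_xp_1(x)^2$. By dominated convergence, $E\sum_xp_1(x)^2=n_1E_1p_1=o(n_1)$. ∎

**Proof of Theorem 3.** We use rare long excursions, in the spirit of counterexamples to the Markov chain central limit theorem such as Häggström (2005).

Pass to a subsequence and relabel so that $n_1=n_{\min}=o(\psi(|n|))$. At its $k$th term write $r_k=n_1$ and $s_k=|n|-n_1$. Then $r_k/s_k\to0$.

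In class (a), put $t_k=1$. In classes (b) and (c), choose integers $t_k\to\infty$ with

$$r_k/\sqrt{s_k}=o(t_k),\qquad t_k=o\big(\min\{r_k,\psi(s_k)/\sqrt{s_k}\}\big).$$

This is possible because $\max(1,r_k/\sqrt{s_k})$ is of smaller order than the displayed minimum. Let $\Phi(t)$ be $t$, $e^t$ or $t^q$ in the three classes. Thin the subsequence so that $r_k$ and $s_k$ increase and, with $r_0=s_0=1$,

$$\frac{s_{k-1}r_k}{t_k\sqrt{s_k}}\le2^{-k},\qquad\frac{r_{k-1}t_k}{r_k}\le2^{-k},\qquad\frac{\Phi(t_k)}{s_k}\le2^{-k-1}. \tag{20}$$

The state space consists of a point $0$ and disjoint ordered sets $C_k$ with $t_k$ points each. Let $\pi=(1+\sum_kt_k/s_k)^{-1}$, and define

$$f_1=\pi/r_k,\qquad f_2=\cdots=f_m=\pi/s_k\qquad\text{on }C_k.$$

Put the remaining mass at $0$. It is positive by (20), and $f_2(0)=\pi$.

Sampler 1 makes independent draws, as do all samplers in class (a). In the other classes, samplers $2,\dots,m$ are independent stationary copies of the following chain. From $0$ it enters $C_k$ with probability $1/s_k$, traverses $C_k$ in order, and returns to $0$. With the remaining probability it stays at $0$. This chain is aperiodic and has stationary density $f_2$. By (20), its return time has an exponential moment in class (b) and a $q$th moment in class (c).

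At stage $k$, split the centered sum $-S_1(0)=\sum_xp_1(x)-r_k$ into three parts according to the location of $x$.

*Later sets.* On $\bigcup_{i>k}C_i$, the uncentered sum is nonnegative and has mean $r_k\pi\sum_{i>k}t_i/r_i\le2^{-k}$. This part is $o_p(1)$.

*Earlier sets.* On $\{0\}\cup\bigcup_{i<k}C_i$, we have $p_1\le s_{k-1}r_k/(\pi s_k)$. Centered sums of functions bounded by one are $O_p(\sqrt{s_k})$. For the chains, this follows by splitting at visits to $0$ and applying Kolmogorov's inequality to the independent excursions, whose lengths have finite variance. This part is therefore $O_p(s_{k-1}r_k/\sqrt{s_k})=o_p(t_k)$.

*The current set.* On $C_k$, we have $p_1=1/2$. If $R_k$ counts the pooled sample points in $C_k$, the three parts together give

$$-2S_1(0)/t_k=R_k/t_k-2\pi+o_p(1).$$

In class (a), $R_k$ converges to a Poisson law with mean $2\pi$. In the other classes, run 1 contributes a binomial count equal to $t_k\{\pi+o_p(1)\}$. The remaining runs make $\{\pi+o_p(1)\}s_k$ excursions from $0$, each entering $C_k$ with probability $1/s_k$. Bracketing the number of excursions by nonrandom numbers shows that the number of entrances converges to a Poisson law with mean $\pi$. Each entrance contributes $t_k$ points unless a run begins or ends in $C_k$, an event of probability $O(t_k/s_k)$.

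In every class, then, $S_1(0)/t_k$ converges to a nondegenerate affine image of a Poisson variable. By Lemma 3, so does $r_k(\delta_1-\delta_2)/t_k$. Since $t_k\sqrt{|n|}/r_k\to\infty$, asymptotic normality of $\sqrt{|n|}(\delta_1-\delta_2)$ would force $\sigma_n\to\infty$ along the subsequence. Division by $\sigma_n$ would then give a standard normal limit, contradicting the convergence of types theorem.

For the last assertion, take a subsequence with $n_1=n_{\min}=O(\sqrt{|n|})$. Use independent draws on $\{0,1\}$, with $h_1=1$, $h_2=1_{\{0\}}$ and $h_3=\cdots=h_m=1_{\{1\}}$. Let $y$ be the fraction of zeros in run 1. When $0<y<1$, the score equations give $\hat c_2/\hat c_1=y$ and $\hat c_3/\hat c_1=1-y$. Hence

$$n_1(\delta_2+\delta_3-2\delta_1)=-n_1\log\{4y(1-y)\}\Rightarrow\chi_1^2.$$

The corresponding $Z_n$ is nonnegative and does not tend to zero in probability. But a nonnegative asymptotically normal sequence must have $\sigma_n\to0$, and so must tend to zero. ∎

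**Proof of Theorem 4.** Put $N_\delta=\sum_ln_lf_le^{\delta_l}$ and $\hat I(\varphi)=\sum_x\varphi(x)/N_\delta(x)$. Then $E_{n,\theta}g=\hat I(gf_\theta)/\hat I(f_\theta)$.

(i) Normalize $\delta$ to vanish at one index of $J$. It suffices to prove $\hat I(\varphi)\to\int\varphi\,d\mu$ for $\varphi=f_\theta$, $g^+f_\theta$ and $g^-f_\theta$. For each $j$, the family $\varphi/\sum_lt_lf_l$, with $t\in[0,\infty]^m$ and $t_j=1$, has envelope $\varphi/f_j$ and satisfies (10). Fix a sample path on which these uniform laws and Theorem 1 hold.

Pass to a subsequence on which each run length either diverges or is constant, and let $I$ index the constant runs. Enlarge $J$ to its connected component among the diverging runs. Then $\delta_j\to0$ on $J$. With $N_J=\sum_Jn_jf_j$, the uniform laws give

$$\sum_{j\in J}\sum_{i\le n_j}\frac{\varphi}{N_J}(X_{ij})=\sum_{j\in J}\int\frac{\varphi\,n_jf_j}{N_J}\,d\mu+o(1)=\int\varphi\,d\mu+o(1).$$

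The largest summand tends to zero, because convergence of the averages of $\varphi/f_j$ implies $\max_{i\le n_j}(\varphi/f_j)(X_{ij})/n_j\to0$. At the finitely many points of runs in $I$, the ratio $\varphi/N_J$ also tends to zero. At points of all other runs, $\varphi=0$.

Where $\varphi>0$, only densities indexed by $J\cup I$ can be positive. So, uniformly over the sample,

$$\varphi/N_\delta=\{1+o(1)\}\{1-p_I(x,\delta)\}\,\varphi/N_J.$$

By (2), $\sum_xp_I(x,\delta)$ is bounded. The claim follows.

(ii) Now every run is long in the sense of the proof of Theorem 2. With $\delta_1=0$, equations (15) and (18) give

$$\delta=O_p\big(\sqrt{\ell/n_{\min}}\big),\qquad\|S(0)-L\delta\|_1=O_p(\ell).$$

Also $|\varphi|/N\le C/n_{\min}$. By Lemma 2(i), the sums $\sum_x\varphi p_l/N$ and $\sum_x|\varphi|/N$ differ from $\int\varphi p_l\,d\mu$ and $\int|\varphi|\,d\mu$ by $O_p(\sqrt{\ell/n_{\min}})$. Since $N/N_\delta=1-\delta'p+O(\|\delta\|^2)$ uniformly in $x$,

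$$\hat I(\varphi)=\sum_x\frac{\varphi}{N}-\delta'\int\varphi p\,d\mu+O_p(\ell/n_{\min}).$$

The vector $\int\varphi p\,d\mu$ is bounded and sums to zero. So (19) allows us to take $\|u\|_\infty\le C/n_{\min}$. With $G_n=\varphi/N+u'p$, it follows that

$$\hat I(\varphi)=\sum_j\sum_{i\le n_j}\{G_n(X_{ij})-E_jG_n\}+O_p(\ell/n_{\min}),\qquad|G_n|\le C/n_{\min}.$$

Step 4 of the proof of Theorem 2 applies to $G_n$, and $\hat I(f_\theta)\to1$ by part (i). ∎
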